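Claude

*Autonomous unpublished manuscript*

COMPUTER SCIENCE

# The Approximability Threshold of Sparse Minimum Committee Problems under the Planted Clique Hypothesis

Let $a_1,\ldots,a_m\in\mathbb Q^n$ be nonzero vectors, and consider the possibly inconsistent system

$$(a_j,x)>0,\qquad j\in\mathbb N_m=\{1,\ldots,m\}.\tag{1}$$

A committee of (1) with $q$ elements is a sequence of $q$ vectors such that each inequality is satisfied by more than $q/2$ of them. Likewise, $q$ affine functions form a separating committee for finite sets $A,B\subset\mathbb Q^n$ if more than $q/2$ of them are positive at each point of $A$ and more than $q/2$ are negative at each point of $B$.

Khachai [1] proved that minimizing $q$ is *NP*-hard in both settings. By his Remarks 3 and 5, this remains true when all input vectors belong to

$$\Sigma_n=\{w\in\{-1,0,1\}^n\mid (w,w)\le2\}.$$

We study how well these two sparse problems can be approximated.

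**Sparse minimum committee of linear inequalities (SMCLE).** For a system (1) with $a_j\in\Sigma_n$, find a smallest committee or report that none exists.

**Sparse minimum affine separating committee (SMADC).** For $A,B\subset\Sigma_n$ with $m=|A\cup B|$, find a smallest separating committee or report that none exists.

SMCLE contains a classical question about voting. Associate the inequality $x_i-x_j>0$ with each arc $(i,j)$ of an oriented graph. The smallest committee size is then the least number of linear orders (voters) whose majority supports every arc. Such orders always exist [2], and the worst case requires $\Theta(n/\log n)$ of them [3, 4]. The computation of this number for tournaments is discussed in [5].

The guarantees of Theorems 8 and 10 in [1] assume that all small subsystems are consistent, which already fails in the presence of a directed triangle. Later work showed that the unrestricted affine problem is not in Apx unless $P=NP$, and gave algorithms for sets in general position in fixed dimension (see [6, 7]). Lower bounds for the unrestricted problem can also be derived from the hardness of learning [8, 9], but those constructions do not give points of $\Sigma_n$. For the sparse problems we know of no earlier lower bound that grows like a power of $m$.

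The following results are proved.

1. SMCLE and SMADC have a randomized polynomial algorithm with the performance guarantee $O(m^{1/4}\log^{3/2}m)$.

2. Under the planted clique hypothesis, neither problem has a randomized polynomial algorithm with the guarantee $m^{1/4-\varepsilon}$, for any $\varepsilon>0$. Thus, under this hypothesis, the exponent $1/4$ is exact. This is the main result.

3. Under the same hypothesis, the least number of voters that induce an $n$-vertex tournament cannot be approximated within $n^{1/16-\varepsilon}$.

We begin with the algorithm. The optimal committee size is denoted by $q^*$, and $m\ge2$.

**Theorem 1.** *There is a randomized polynomial algorithm that, for every solvable instance of SMCLE or SMADC, returns a committee whose size is, with probability at least $2/3$,*

$$O\bigl(\min\{\sqrt m,\ (q^*)^2\log^3m\}\bigr)=O\bigl(q^*m^{1/4}\log^{3/2}m\bigr).$$

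The proof combines known tools: pairs of nearly opposite members [2, 10], the logarithmic relation between orderings and cuts [11], hyperplane rounding [12], and majorities of weak rules [13] (applied to committees in [7]).

To treat both problems together, put $A=\{a_1,\ldots,a_m\}$ and $B=-A$ for SMCLE. Call linear functions *admissible* for SMCLE, and affine functions admissible for SMADC. A committee can exist only if $A\cap B=\emptyset$, which we assume. After unused coordinates are deleted, $n\le2m$.

The *vote* of a list of functions $f_i$ at $w$ is $\sum_i\operatorname{sgn}f_i(w)$. A list of admissible functions with no zeros in $A\cup B$ is a committee exactly when its vote is positive on $A$ and negative on $B$.

The vectors $\pm e_1,\ldots,\pm e_n$ are called *literals*. A point of $\Sigma_n$ is *long* if it has two nonzero coordinates, and *short* otherwise. A *block set* is a set $Y=\bigcup_{i=1}^r(U_i+V_i)$, where $U_1,V_1,\ldots,U_r,V_r$ are sets of literals that together use no coordinate twice.

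**Lemma 1.** *The following lists of admissible functions with no zeros in $A\cup B$ can be constructed in polynomial time.*

(i) *For a block set $Y$ and $\sigma=\pm1$, a pair whose vote on $A\cup B$ is $2\sigma\mathbf 1_Y$ for SMADC and $2\sigma(\mathbf 1_Y-\mathbf 1_{-Y})$ for SMCLE.*

(ii) *A random list of at most five pairs whose expected vote is $2$ at the short points of $A$, $-2$ at those of $B$, and $0$ at the long points of $A\cup B$. For SMADC this list is deterministic.*

**Proof.** Put $h=1$ for SMADC and $h(w)=\sum_jjw_j$ for SMCLE, so that $h$ has no zeros in $A\cup B$. For admissible $f,g$ and small $\eta>0$, the pair $\pm(f+\eta^2h)+\eta g$ has vote $2\operatorname{sgn}g$ where $f=0$, and vote $0$ elsewhere. It remains to choose $f$ and $g$.

(i) For SMCLE, let $f=i$ on $U_i$, $f=-i$ on $V_i$, and $f(e_j)=r+j$ on unused coordinates. Let $g=\sigma$ on all $U_i,V_i$ and $g=0$ on unused coordinates. The nonzero points of $\Sigma_n$ with $f=0$ are those of $\pm Y$, where $g=\pm2\sigma$, and differences of two literals from the same $U_i$ or the same $V_i$, where $g=0$.

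For SMADC, let the linear function $f_0$ equal $4i+1$ on $U_i$, $-4i$ on $V_i$, and $0$ on unused coordinates. The zero set of $f=f_0-1$ in $\Sigma_n$ is $Y$. Take $g=\sigma$.

(ii) For SMADC, let $U$ be a set of literals with distinct coordinates. Put $f_0=1$ on $U$ and $f_0(e_j)=3$ on the other coordinates. Then $f_0-1$ has zero set $U$ in $\Sigma_n$. The literals of $A$ form two such sets, and so do those of $B$. The origin is the zero set of $\sum_jjw_j$. In each case take $g=\pm1$ as required.

For SMCLE, let $U$ be the set of literals in $A$. Put $f=0$, $g=1$ on $U$, and $f(e_j)=j$, $g(e_j)=0$ on the other coordinates. The resulting vote is $\pm2$ at $\pm u$ and at $\pm(u+u')$ for distinct $u,u'\in U$, and is zero elsewhere. Split $U$ uniformly at random into $U'$ and $U''$, and add two copies of the pair from (i) for $Y=U'+U''$ and $\sigma=-1$. In expectation, these cancel the vote at the long points. ∎

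**Proposition 1.** *If $A\cap B=\emptyset$, a committee with $O(\sqrt m)$ elements can be found in polynomial time.*

**Proof.** View the long points of $A$ as edges of a multigraph on the coordinates. At most $2\sqrt m$ vertices have degree above $\sqrt m$. The edges at such a vertex split, according to their two signs, into four block sets. The remaining edges split greedily into at most $2\sqrt m$ matchings, which are also block sets. Apply Lemma 1(i) to all these sets with $\sigma=1$.

For SMADC, do the same for $B$ with $\sigma=-1$, and add the list from Lemma 1(ii). For SMCLE, add one linear function that is positive on the literals of $A$ and has no zeros in $A$. ∎

**Proposition 2.** *For a solvable instance, a committee with $O((q^*)^2\log^3m)$ elements can be found in polynomial time with probability at least $2/3$.*

**Proof.** Consider the semidefinite program that maximizes $\mu\le1$ over unit vectors $\alpha_u,\beta_v$, indexed by literals, subject to

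$$(\alpha_u,\beta_v)\ge\mu\quad(u+v\in A),\qquad(\alpha_u,\beta_v)\le-\mu\quad(u+v\in B),\tag{2}$$

where $u+v$ is long.

Let $f=f_0+\gamma$, with $f_0$ linear, belong to an optimal committee. Replace the $4n$ numbers $f_0(u)$ and $-f_0(v)-\gamma$ by their ranks $i(u)$ and $j(v)$, giving equal numbers equal ranks. Write the ranks with $b=\lceil\log_24n\rceil$ bits. Then $f(u+v)>0$ is equivalent to $i(u)>j(v)$.

The latter holds exactly when, for some word $y$, the word $y1$ is a prefix of $i(u)$ and $y0$ is a prefix of $j(v)$. Such a $y$ is unique. Hence $\mathbf 1[f(u+v)>0]$ is the inner product of two 0–1 vectors, depending on $u$ and on $v$ respectively, with at most $b$ ones each. So $2\cdot\mathbf 1[f(u+v)>0]-1$ is an inner product of vectors of squared length at most $2b+1$. Concatenate these vectors over the committee, rescale, and pad them to unit length in new orthogonal coordinates. This solves (2) with $\mu=1/(q^*(2b+1))$.

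By Proposition 1, this value is at least inverse polynomial. We can therefore compute a solution with $\mu=\Omega(1/(q^*\log m))$ in polynomial time.

One *round* is performed as follows. Choose a random direction $\xi$, and put $s(u)=\operatorname{sgn}(\xi,\alpha_u)$ and $t(v)=\operatorname{sgn}(\xi,\beta_v)$. Then $\mathbb E\,s(u)t(v)=\frac2\pi\arcsin(\alpha_u,\beta_v)$. Independently for each coordinate, choose one of its two literals and place it in $U$ or in $V$, with the four options equally likely. For each $\sigma,\tau=\pm1$, take the pair from Lemma 1(i) with sign $\sigma\tau$ for the block set

$$\{u\in U\mid s(u)=\sigma\}+\{v\in V\mid t(v)=\tau\}.$$

Finally, add the list from Lemma 1(ii).

For SMADC, the expected vote at a long point $u+v$ is $\frac18\mathbb E[s(u)t(v)+s(v)t(u)]$. For SMCLE, the same expression for $-u-v$ is subtracted from it. By (2), the expected vote at every point of $A\cup B$ has the required sign and absolute value at least $\mu/(2\pi)$. A round contains at most 18 functions. By Hoeffding's inequality, $O(\mu^{-2}\log m)$ independent rounds form a committee with probability at least $2/3$. ∎

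Theorem 1 follows by checking the list from Proposition 2 and returning the smaller of the available committees. Its second estimate holds because the minimum of two numbers is at most their geometric mean.

The lower bound is based on the following problem [14, 15].

**Detection of a hidden clique (PLANTED CLIQUE).** Distinguish the random graph $G(n,1/2)$ from the same graph with a clique added on a uniformly random set of $k$ vertices.

The *planted clique hypothesis* states that, for every $\delta\in(0,1/2)$ and $k=\lceil n^{1/2-\delta}\rceil$, there is no randomized polynomial algorithm whose acceptance probabilities in the two cases differ by at least $1/2$ for all large $n$. This is a standard average-case assumption; see [16] for equivalent forms. It implies $P\ne NP$, and the converse is not known.

Put $\ell=\lceil\log_2n\rceil$. We can now state the basic theorem and its version for tournaments.

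**Theorem 2.** *Assume the planted clique hypothesis, and let $0<\varepsilon<1/4$. For each of SMCLE and SMADC, no randomized polynomial algorithm with error at most $1/3$ distinguishes the cases*

$$q^*\le n^{1/2+\varepsilon}\qquad\text{and}\qquad q^*>\frac n{20\ell}$$

*for all large $n$, even if the instance is solvable and every input vector has the form $e_i-e_j$. In particular, neither problem has a randomized polynomial algorithm with the guarantee $m^{1/4-\varepsilon}$.*

**Theorem 3.** *Assume the planted clique hypothesis, and let $\varepsilon>0$. No randomized polynomial algorithm approximates the least number of voters inducing an $n$-vertex tournament within the factor $n^{1/16-\varepsilon}$.*

The idea is to superimpose many random cliques of size below $\sqrt n$, count the cliques covering each pair of vertices, and orient the pair according to whether its count is above or below the mean. Few voters realize this orientation, since two voters handle a whole family of disjoint cliques.

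The counts themselves are easily distinguished from independent ones. (The related obstacle for planting many cliques in a graph is studied in [17].) We remove the statistical trace of each clique as soon as it is added, by changing a few counts by one. The changes accumulated at each pair remain small, so they can affect only pairs whose counts are close to the mean. These pairs are left out of the system.

The proofs rest on five auxiliary statements, for which we need some notation. Fix a rational $\delta\in(0,1/16]$. Implied constants may depend on $\delta$, and $n$ is large. Put

$$k=\lceil n^{1/2-\delta}\rceil,\qquad\rho=1/\lceil n^\delta\rceil,\qquad d=\lceil5/\delta\rceil .$$

Let $S$ be obtained from a uniformly random $k$-subset of $\mathbb N_n$ by retaining each element independently with probability $\rho^2$. The probability that $S$ contains $\nu$ given vertices is

$$p_\nu=\rho^{2\nu}\prod_{i=0}^{\nu-1}\frac{k-i}{n-i}\le\kappa^\nu,\qquad\text{where }\kappa=p_1\sim n^{-1/2-3\delta}.$$

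Note that $p_2\sim\kappa^2$. Let $\lambda$ be either $\ell^4$ or $\lfloor n^{2\delta}\rfloor$, and put

$$\theta=\kappa\sqrt n\sim n^{-3\delta},\qquad T=\lceil\lambda/p_2\rceil=O(n^{3/2}).$$

Our algorithms may make random choices with computed rational probabilities. Fair coins simulate these with exponentially small total error.

Let $E$ be the set of two-element subsets of $\mathbb N_n$. A graph is a vector $G\in\{-1,1\}^E$, with $1$ denoting an edge. Write $\mathcal U$ for the uniform distribution, and $\mathcal U_K$ for $\mathcal U$ conditioned on $K$ being a clique. For $H\subseteq E$, let $\nu(H)$ be the number of vertices covered by $H$, and put $G_H=\prod_{\omega\in H}G_\omega$. Every function on graphs has an expansion $F=\sum_H\widehat F(H)G_H$, and

$$\mathbb E_S\,\mathbb E_{\mathcal U_S}F=\sum_Hp_{\nu(H)}\widehat F(H).\tag{3}$$

Denote by $\tau(F)$ the part of this sum with $\nu(H)>d$.

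We use two known inequalities.

*Finner's inequality* [18]. Let nonnegative functions $f_i$ depend on subsets $I_i$ of a finite family of independent variables. If $w_i\ge0$ and $\sum_{i:\,\omega\in I_i}w_i\le1$ for every variable $\omega$, then $\mathbb E\prod_if_i^{w_i}\le\prod_i(\mathbb Ef_i)^{w_i}$.

*Bonami's inequality* [19, Chap. 9]. A multilinear polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\|f\|_r\le(r-1)^{D/2}\|f\|_2$ for $r\ge2$.

The next lemma is a form of the principle of Nagda and Raghavendra [20] that, under the hypothesis, the advantage of an efficient test comes from its low-degree part. Amplification by vertex resampling is due to Hirahara and Shimizu [16]. We prove the form needed here.

**Lemma 2.** *Assume the planted clique hypothesis. If $F(G)$ is the acceptance probability of a randomized polynomial algorithm, then $|\tau(F)|\le n^{-3}$ for infinitely many $n$.*

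**Proof.** Suppose that $|\tau(F)|>n^{-3}$ for all large $n$. Randomly permuting the vertices of the input preserves $\tau(F)$, so we may assume that $F$ is invariant under vertex permutations.

Given $G$, form a random graph $G'$ as follows. Include each vertex in a set $W$ independently with probability $\rho$, keep $G_\omega$ for $\omega\subseteq W$, and replace all other coordinates by fresh uniform signs. This operation preserves $\mathcal U$. For fixed $W$, it takes $\mathcal U_K$ to $\mathcal U_{K\cap W}$. Define

$$h(G)=\sum_{\nu(H)>d}\rho^{\nu(H)}\widehat F(H)G_H=\mathbb E[F(G')\mid G]-\sum_{\nu(H)\le d}\rho^{\nu(H)}\widehat F(H)G_H,$$

$$\bar h(G)=\mathbb E\bigl[\,|h(G')|\mid G\,\bigr].$$

The last sum has $O(n^d)$ terms, so $|h|=O(n^d)$. Its coefficients, and then $h$ and $\bar h$, can be estimated by sampling to any inverse polynomial accuracy in polynomial time, with exponentially small failure probability.

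By Parseval's identity, $\mathbb E_{\mathcal U}\bar h\le\|h\|_2\le\rho^d\le n^{-5}$. Hence, under $\mathcal U$, we have $\bar h<n^{-4}$ with probability at least $1-1/n$.

Now fix a $k$-set $K$ and let $G\sim\mathcal U_K$. The average of $\mathbb Eh(G')$ over $K$ is $\tau(F)$. By invariance, $\mathbb E|h(G')|>n^{-3}$ for every $K$. Suppose that the event $\mathcal B=\{\bar h(G)<n^{-3}/4\}$ has probability $b\ge1/4$.

Condition on $K'=K\cap W$. Then $G'$ has distribution $\mathcal U_{K'}$ and is independent of $W$. The function $\psi_W(G')=\Pr(\mathcal B\mid W,G')$ takes values in $[0,1]$ and has mean $b$. It depends only on the pairs contained in $W$ but not in $K$. A pair not contained in $K$ lies in $W$ with conditional probability at most $\rho$. Put

$$\psi=\Pr(\mathcal B\mid K',G')=\sum_W\Pr(W\mid K')\,\psi_W .$$

Finner's inequality with weights $\Pr(W\mid K')/\rho$, followed by Hoeffding's lemma, gives

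$$\mathbb E\bigl[e^{y(b-\psi)/\rho}\mid K'\bigr]\le e^{y^2/(8\rho)}\qquad(y>0).$$

Taking $y=1/2$, we obtain $\Pr(\psi<b/2)\le e^{-1/(32\rho)}$. Therefore

$$\frac b{4n^3}\ge\mathbb E[\mathbf 1_{\mathcal B}\,\bar h(G)]=\mathbb E[\psi\,|h(G')|]\ge\frac b2\Bigl(n^{-3}-O(n^d)\,e^{-1/(32\rho)}\Bigr),$$

which is false for large $n$.

Thus, in the planted case, $\bar h\ge n^{-3}/4$ with probability greater than $3/4$. Comparing an estimate of $\bar h$ with $n^{-3}/8$ contradicts the hypothesis. ∎

We pass from graphs to arrays of counts $z\in\mathbb Z_n^E$, representing residues by integers in $(-n/2,n/2]$. Let $\pi_0$ be the distribution on $\mathbb Z_n$ with $\pi_0(i)$ proportional to $2^{-|i|}$. Define

$$\pi_{t+1}(i)=(1-p_2)\pi_t(i)+p_2\pi_t(i-1),\qquad\varphi_t(i)=\frac{\pi_t(i-1)}{\pi_t(i)}-1 .$$

The inequality $\pi_t(i-1)\le2\pi_t(i)$ holds for $t=0$ and is preserved by the recursion, so $|\varphi_t|\le1$. Also, $\varphi_t$ has mean zero under $\pi_t$.

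Let $P_t$ be the distribution of an array with independent entries of law $\pi_t$. Put

$$\varphi_{t,H}(z)=\prod_{\omega\in H}\varphi_t(z_\omega),\qquad L_t=\sum_{\nu(H)\le d}p_{\nu(H)}\varphi_{t,H}.$$

The signed measure $P_tL_t$ is the low-degree part of the distribution obtained from $P_t$ by adding one to the counts of all pairs in $S$.

For a signed measure $\mu$ and a randomized procedure $C$, let $\mu C$ be the image of $\mu$ under the transition kernel of $C$. Note that $\|\mu C\|_1\le\|\mu\|_1$. The following correction procedure is a discrete analogue of Moser's method of transporting one density to another [21].

**Lemma 3.** *There are randomized procedures $C_t$, $0\le t<T$, running in polynomial time uniformly in $t$, such that*

$$\|(P_tL_t)C_t-P_{t+1}\|_1\le n^{-3}.$$

*Each $C_t$ consists of $n^2$ steps. A step changes at most one entry, by $\pm1$. Whatever the current array, it changes any given entry with probability at most $1/(n^2T)$.*

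**Proof.** Omit the index $t$ from $P_t$, $L_t$ and $\varphi_t$. We have $P_{t+1}=P\prod_\omega(1+p_2\varphi(z_\omega))$. Put

$$L'=\sum_{\nu(H)\le d}p_2^{|H|}\varphi_H .$$

The functions $\varphi_H$ are orthogonal under $P$ and have norm at most one. Since $\nu(H)\le2|H|$ and $np_2\le\theta^2$,

$$\|P_{t+1}-PL'\|_1\le\Bigl(\sum_{j>d/2}(n^2p_2^2)^j\Bigr)^{1/2}=O(\theta^d)=O(n^{-15}).\tag{4}$$

Write

$$L-L'=\sum_{\omega\in E}\varphi(z_\omega)g_\omega(z),\qquad g_\omega=\sum_{H\ni\omega,\ \nu(H)\le d}\frac{p_{\nu(H)}-p_2^{|H|}}{|H|}\,\varphi_{H\setminus\{\omega\}}.\tag{5}$$

The function $g_\omega$ does not depend on $z_\omega$. Its term with $H=\{\omega\}$ vanishes, so only terms with $\nu(H)\ge3$ remain.

In $L$, $L'$ and $g_\omega$, the coefficient indexed by $H$ is at most $\kappa^{\nu(H)}$ in absolute value. For $\nu\le d$, there are $O(n^\nu)$ sets $H$ with $\nu(H)=\nu$, and $O(n^{\nu-2})$ of them contain a given $\omega$. Hence the Euclidean norm of the coefficient vector is $O(\theta^2)$ for $L-1$ and $L'-1$, and $O(\kappa^2\theta)$ for $g_\omega$.

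Call $z$ *good* if

$$|L(z)-1|\le\tfrac12,\qquad|L'(z)-1|\le\tfrac12,\qquad|g_\omega(z)|\le\frac1{4T}\quad(\omega\in E).$$

In each condition, the ratio of the coefficient norm to the bound is $O(n^{-\delta})$, because $T\kappa^2\theta=O(\lambda\theta)$. The variables $\varphi(z_\omega)$ are independent, have mean zero and lie in $[-1,1]$. They are therefore conditional expectations of independent uniform signs. By Jensen's inequality, the absolute moments of a multilinear polynomial in them are at most those of the same polynomial in the signs. Bonami's inequality with $D=d^2$ and $r=\lceil20/\delta\rceil$, Markov's inequality and a union bound now give

$$P(z\text{ is not good})=O(n^{-18}).\tag{6}$$

Let $J=n^2$ and $L^j=L-\frac jJ(L-L')$. Denote by $1_\omega$ the array with a single one at $\omega$, and let $g^\pm=\max\{\pm g,0\}$. Step $j=0,\ldots,J-1$ does nothing unless $z$ is good. From a good $z$, for each $\omega$, it moves

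$$\text{to }z-1_\omega\text{ with probability }\frac{(1+\varphi(z_\omega))\,g_\omega^+(z)}{J\,L^j(z)},\qquad\text{to }z+1_\omega\text{ with probability }\frac{g_\omega^-(z)}{J\,L^j(z)},$$

and it stays at $z$ with the remaining probability. Since $L^j(z)\ge1/2$, entry $\omega$ changes with probability at most $4|g_\omega|/J\le1/(JT)$. In particular, the step is well defined.

Apply this step to the signed measure $PL^j$. A good $z$ sends mass $P(z-1_\omega)g_\omega^+/J$ to $z-1_\omega$ and mass $P(z)g_\omega^-/J$ to $z+1_\omega$. Suppose for a moment that every array sent these masses. As $g_\omega$ does not depend on $z_\omega$, the net gain at $z$ would be

$$\frac1J\sum_\omega\bigl(P(z)-P(z-1_\omega)\bigr)g_\omega(z)=-\frac1JP(z)\bigl(L(z)-L'(z)\bigr)$$

by (5). The result would be exactly $PL^{j+1}$.

The actual result therefore differs from $PL^{j+1}$, in the norm $\|\cdot\|_1$, by at most

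$$\frac4J\sum_\omega\mathbb E_P\bigl[\,|g_\omega|\,\mathbf 1[z\text{ is not good}]\,\bigr].$$

By (6) and the Cauchy–Schwarz inequality, the errors of all $J$ steps sum to $O(n^{-7})$. Together with (4), this proves the estimate. All transition probabilities are rational and computable in polynomial time. ∎

Define a random array $Z$ as follows. Start with a sample of $P_0$. At stage $t=0,\ldots,T-1$, draw a fresh copy $S_t$ of $S$, add one to every entry $\omega\subseteq S_t$, and apply $C_t$. Let $Z$ be the final array.

**Proposition 3.** *Assume the planted clique hypothesis. For every randomized polynomial test, there are infinitely many $n$ for which its acceptance probabilities on $Z$ and on a sample of $P_T$ differ by at most $1/n$.*

**Proof.** Let $\Phi_t(z)$ be the acceptance probability when stages $t,\ldots,T-1$ and then the test are run from $z$. The difference in question is

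$$\sum_{t=0}^{T-1}\bigl(\mathbb E_{P_t}\Phi_t-\mathbb E_{P_{t+1}}\Phi_{t+1}\bigr).\tag{7}$$

Let $\Gamma_t$ convert a graph $G$ into an array by choosing the entries independently, with

$$\Pr(z_\omega=i)=\pi_t(i)\bigl(1+G_\omega\varphi_t(i)\bigr).$$

This is a probability distribution, since $|\varphi_t|\le1$ and $\varphi_t$ has mean zero. A uniform sign gives the law $\pi_t$, while the sign $1$ gives $\pi_t$ shifted by one. Thus $\Gamma_t$ takes $\mathcal U_S$ to the law of a sample of $P_t$ with one added on all pairs in $S$. It also takes the signed measure $\mathcal U\,G_H$ to $P_t\varphi_{t,H}$.

Let $F_t(G)$ be the expected value of $\Phi_{t+1}$ after $\Gamma_t$ and then $C_t$ are applied to $G$. By (3),

$$\mathbb E_{P_t}\Phi_t=\sum_z\bigl((P_tL_t)C_t\bigr)(z)\,\Phi_{t+1}(z)+\tau(F_t).$$

By Lemma 3, the first term on the right is within $n^{-3}$ of $\mathbb E_{P_{t+1}}\Phi_{t+1}$. Hence (7) is within $Tn^{-3}$ of $T\tau(F)$, where $F=\frac1T\sum_tF_t$.

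This $F$ is the acceptance probability of a single polynomial algorithm, which starts by choosing $t$ at random. By Lemma 2, the absolute value of (7) is at most $2Tn^{-3}\le1/n$ for infinitely many $n$. ∎

For $\omega=\{i,j\}$ with $i<j$, put $w_\omega=e_j-e_i$. An array $z$ defines the sets

$$A(z)=\{w_\omega\mid z_\omega>\lambda+6\ell\},\qquad B(z)=\{w_\omega\mid z_\omega<\lambda-6\ell\}$$

and the system

$$(w,x)>0\quad(w\in A(z)),\qquad(-w,x)>0\quad(w\in B(z)).\tag{8}$$

System (8) has a committee by Proposition 1. Each of its committees also separates $A(z)$ from $B(z)$. The next two statements do not use the planted clique hypothesis.

**Proposition 4.** *With probability $1-o(1)$, system (8) for $z=Z$ has a committee with $O(\lambda^2n^{1/2+3\delta})$ elements, none orthogonal to any $w_\omega$. Its vote at every $w_\omega$ is within $12\ell+1$ of $2(Z_\omega-\lambda)$.*

**Proof.** If each of $N$ successive events has conditional probability at most $1/N$ given the past, then at least $\ell$ of them occur with probability at most

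$$\binom N\ell N^{-\ell}\le\frac1{\ell!}=o(n^{-2}).\tag{9}$$

Let $c_\omega$ be the number of sets $S_t$ containing $\omega$. With probability $1-o(1)$, the following hold for all vertices and pairs:

- each initial entry has absolute value at most $3\ell$, by the definition of $\pi_0$;
- each entry is corrected at most $\ell$ times, by Lemma 3 and (9);
- $c_\omega\le2\lambda$, and each vertex lies in at most $2T\kappa$ sets $S_t$, by Chernoff's bound.

As $2\lambda+4\ell<n/2$, no reduction modulo $n$ occurs. Hence $|Z_\omega-c_\omega|\le4\ell$.

Color the sets $S_t$ independently and uniformly with $R=\lceil8\lambda T\kappa\rceil$ colors. Trim each set by deleting the vertices that it shares with other sets of its color. Let $c'_\omega$ be the number of trimmed sets containing $\omega$.

Fix $\omega$, and reveal the colors of the at most $4T\kappa$ sets meeting it, with the sets containing $\omega$ last. Call one of these last sets a *repeat* if its color has already appeared. This has conditional probability at most $4T\kappa/R\le1/(2\lambda)$. By (9), there are at most $\ell$ repeats, except with probability $o(n^{-2})$. A set that loses $\omega$ in the trimming is either a repeat or the first set of a color that is later repeated. Thus some coloring satisfies $0\le c_\omega-c'_\omega\le2\ell$ for all $\omega$, and so

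$$|Z_\omega-c'_\omega|\le6\ell.\tag{10}$$

The trimmed sets of one color are disjoint. For each color, choose $x\in\mathbb Z^n$ in which two coordinates are equal exactly when their indices lie in the same trimmed set of that color. Put $y=(1,2,\ldots,n)$. Since $0<(w_\omega,y)<n$, the pair $y\pm nx$ has vote $2$ at $w_\omega$ if one of these sets contains $\omega$, and vote $0$ otherwise.

Take these $R$ pairs and $2\lambda+1$ copies of $-y$. The total vote at $w_\omega$ is $2(c'_\omega-\lambda)-1$. By (10), it satisfies the stated estimate and is positive on $A(Z)$ and negative on $B(Z)$. The number of elements is

$$2R+2\lambda+1=O(\lambda^2/\kappa)=O(\lambda^2n^{1/2+3\delta}).\qquad∎$$

The opposite bound is the counting argument of Stearns [3], applied to affine functions.

**Proposition 5.** *For $z\sim P_T$, with probability $1-o(1)$, every affine separating committee for $A(z)$ and $B(z)$ has more than $n/(20\ell)$ elements.*

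**Proof.** Modulo $n$, an entry is the sum of a sample of $\pi_0$ and an independent binomial variable with mean $\lambda+o(1)$ and variance $(1+o(1))\lambda$. Since $\lambda\ge\ell^4$, the central limit theorem shows that $w_\omega$ belongs to each of $A(z)$ and $B(z)$ with probability tending to $1/2$. The entries are independent. So a fixed subset of $\{w_\omega\}$ contains $A(z)$ and avoids $B(z)$ with probability at most $(2/3)^{|E|}\le2^{-n^2/4}$.

Open half-spaces have VC-dimension $n+1$, so they cut at most $(|E|+1)^{n+1}\le2^{3n\ell}$ subsets out of $\{w_\omega\}$. Majorities of at most $n/(20\ell)$ half-spaces therefore give at most $n2^{3n^2/20}$ subsets. A union bound completes the proof. ∎

**Proof of Theorem 2.** Take a rational $\delta$ with $0<\delta\le\varepsilon/4$, and let $\lambda=\ell^4$. By Proposition 4, both instances defined by $Z$ satisfy

$$q^*=O(\ell^8n^{1/2+3\delta})\le n^{1/2+\varepsilon}$$

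with probability $1-o(1)$. By Proposition 5, both instances defined by a sample of $P_T$ satisfy $q^*>n/(20\ell)$ with probability $1-o(1)$. An algorithm distinguishing these cases would give a test whose two acceptance probabilities differ by at least $1/3-o(1)$. This contradicts Proposition 3.

Finally, $m\le n^2$. In the first case, an algorithm with the guarantee $m^{1/4-\varepsilon}$ would return a committee with at most $n^{1-\varepsilon}<n/(20\ell)$ elements, and so would distinguish the cases. ∎

**Proof of Theorem 3.** Take $\delta=1/16$ and $\lambda=\lfloor n^{1/8}\rfloor$. An array $z$ defines a tournament: require $(w_\omega,x)>0$ if $z_\omega>\lambda$, and $(-w_\omega,x)>0$ otherwise. This system contains (8), so Proposition 5 applies to it.

Call $\omega$ *doubtful* if $|z_\omega-\lambda|\le6\ell$. Call $z$ *regular* if every vertex lies in at most $n\ell^2/\sqrt\lambda$ doubtful pairs. Under $P_T$, the pairs are doubtful independently, each with probability $O(\ell/\sqrt\lambda)$. Hence a sample of $P_T$ is regular with probability $1-o(1)$.

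Suppose that $Z$ is regular and the conclusion of Proposition 4 holds. The committee given there is correct on all pairs that are not doubtful. On doubtful pairs its vote has absolute value at most $24\ell+1$. Split the doubtful arcs into at most $2n\ell^2/\sqrt\lambda$ matchings. The vectors of each matching form a block set; add $12\ell+1$ copies of its pair from Lemma 1(i), with $\sigma=1$. We obtain a committee for the whole tournament of size

$$O\bigl(\lambda^2n^{11/16}+n\ell^3/\sqrt\lambda\bigr)=O(n^{15/16}\ell^3).$$

Given an algorithm with the guarantee $n^{1/16-\varepsilon}$ and success probability at least $2/3$, consider the following test. It accepts $z$ if $z$ is not regular or if the algorithm reports at most $n/(20\ell)$ voters. The test accepts $Z$ with probability at least $2/3-o(1)$, and a sample of $P_T$ with probability at most $1/3+o(1)$. This contradicts Proposition 3. ∎

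**Corollary (to Theorem 2).** *Under the planted clique hypothesis, for every $\eta>0$, no randomized polynomial algorithm finds committees with $O((q^*)^{2-\eta}\log^{O(1)}m)$ elements for SMCLE or SMADC.*

Indeed, for sufficiently small $\varepsilon$ such an algorithm would distinguish the two cases of Theorem 2. Thus, under the hypothesis, the exponent $2$ in Proposition 2 is also exact.

**Remark.** We do not know whether the bound of Theorem 2 follows from $P\ne NP$ alone. For tournaments, a gap remains between the exponent $1/16$ in Theorem 3 and the guarantee $O(n^{1/2}\log^{3/2}n)$ supplied by Theorem 1.

## REFERENCES

1. M. Yu. Khachai, Dokl. Math. **73**, 138–141 (2006).
2. D. C. McGarvey, Econometrica **21**, 608–610 (1953).
3. R. Stearns, Am. Math. Monthly **66**, 761–763 (1959).
4. P. Erdős and L. Moser, Publ. Math. Inst. Hung. Acad. Sci., Ser. A **9**, 125–132 (1964).
5. G. Bachmeier, F. Brandt, C. Geist, et al., "$k$-Majority Digraphs and the Hardness of Voting with a Constant Number of Voters," arXiv:1704.06304.
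6. M. Khachay and M. Poberii, Informatica **20**, 217–234 (2009).
7. M. Khachay, "Committee Polyhedral Separability: Complexity and Polynomial Approximation," Mach. Learn. **101** (2015).
8. S. Khot and R. Saket, J. Comput. Syst. Sci. **77**, 129–141 (2011).
9. A. R. Klivans and A. A. Sherstov, J. Comput. Syst. Sci. **75**, 2–12 (2009).
10. Vl. D. Mazurov, Kibernetika, No. 3, 140–146 (1971).
11. M. Charikar, K. Makarychev, and Yu. Makarychev, "On the Advantage over Random for Maximum Acyclic Subgraph," in *Proceedings of FOCS* (2007).
12. M. X. Goemans and D. P. Williamson, J. ACM **42**, 1115–1145 (1995).
13. Y. Freund, Inf. Comput. **121**, 256–285 (1995).
14. M. Jerrum, Random Struct. Algorithms **3**, 347–359 (1992).
15. L. Kučera, Discrete Appl. Math. **57**, 193–212 (1995).
16. S. Hirahara and N. Shimizu, "Planted Clique Conjectures Are Equivalent," in *Proceedings of STOC* (2024).
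17. P. K. Kothari, S. S. Vempala, A. S. Wein, and J. Xu, "Is Planted Coloring Easier than Planted Clique?" in *Proceedings of COLT* (2023).
18. H. Finner, Ann. Probab. **20**, 1893–1901 (1992).
19. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge Univ. Press, Cambridge, 2014).
20. A. Nagda and P. Raghavendra, "On Optimal Distinguishers for Planted Clique," arXiv preprint (2025).
21. J. Moser, Trans. Am. Math. Soc. **120**, 286–294 (1965).
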